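\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\F}{\mathsf F}

\title{The price of not knowing the potential functions\\ in the interacting particle system method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The interacting particle system (IPS) method estimates the probability of a rare event by cloning and killing runs of an unmodified Markov simulator. Its optimal potential functions are known, but they are made of the conditional probabilities that one is trying to compute. We determine what it costs to have no information on how these probabilities depend on the state, for systems in which no single transition is decisive. We introduce a recursive IPS method whose potentials are computed by other particle systems, aimed at less rare events. It is unbiased, it reads only the final output of each run, and its guarantees do not involve the dimension. In the large deviation regime it is logarithmically efficient whenever the conditional rate functions of the output have no concave corner. In general its cost exponent is at most the size of the largest corner, and no non-intrusive algorithm can guarantee a smaller one. When the conditional tails are log-concave, the optimal worst-case cost over all non-intrusive algorithms is $\exp(\Theta(\sqrt{H\log K}))$, where $e^{\Theta(H)}$ is the cost of the Monte Carlo method and $K^{\Theta(1)}$ is the cost of the IPS method with the optimal potentials.
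\end{abstract}

\noindent\textbf{Keywords:} rare event simulation; interacting particle system; logarithmic efficiency; increasing failure rate; query complexity.\\
\textbf{MSC 2020:} 65C05, 65C35, 60F10, 68Q17.

\section{Introduction}

A Monte Carlo estimate of a small probability $p$ takes about $1/p$ simulations. Importance sampling and subset simulation \cite{AB} can do much better, but they need access to the random inputs of the simulation code. The interacting particle system (IPS) method \cite{DM,DMG} only needs a code that can be stopped and restarted. It runs the code with its own dynamics, and at intermediate times it duplicates or discards the runs according to potential functions. All the difficulty lies in the choice of these functions.

Let $(Z_k)_{0\le k\le n}$ be a Markov chain on arbitrary measurable spaces $E_k$, with kernels $Q_k$ and a fixed initial state $z_0$. Let $V=V(Z_n)$ be a real output. Path-dependent outputs are covered by enlarging the state. We want to estimate $p=\E[h(Z_n)]$, typically for $h=\ind{V\ge1}$. For a function $w\ge0$ on $E_n$, put
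\[
u_k[w](z)=\E[w(Z_n)\mid Z_k=z],\qquad
g_k[w](z)=\int u_{k+1}[w](y)^2\,Q_{k+1}(dy|z).
\]
Chraibi, Dutfoy, Galtier and Garnier \cite{CDGG} proved that the optimal potentials are the ratios $G_k^*=(g_k[h](z_k)/g_{k-1}[h](z_{k-1}))^{1/2}$, and that the infimum of the asymptotic variance is
\begin{equation}\label{eq:opt}
\sum_{k=0}^{n-1}\Big\{\E\Big[\sqrt{g_k[h](Z_k)}\Big]^2-p^2\Big\}.
\end{equation}
As they point out, a user who does not know $p$ will rarely know $u_k[h]$. They suggest that qualitative information on these expectations could be enough to design efficient potentials, and that an adaptive algorithm could acquire such information.

The available guarantees require information on the dependence of $u_k[h](z)$ on the \emph{state} $z$. Logarithmically efficient splitting schemes are built from subsolutions of a Hamilton--Jacobi equation \cite{DD}. Non-asymptotic bounds assume that the given potentials are close to the ideal ones, or that the Feynman--Kac model they define is mixing \cite{CDMG,Gol,ZL}. Adaptive splitting \cite{CG} needs a reaction coordinate, and the weighted ensemble method \cite{Ar} needs a partition of the state space. Potentials can be learned within a parametric family \cite{GJL,HBDD}, and polynomial bounds are known in a related problem when their logarithms are linear in given features \cite{FMR}. They can also be learned from the target set, when the chain is reversible and this set can be sampled \cite{Fan}. For a large code, none of this may be available. Some assumption is nevertheless necessary, since a single hidden failure trajectory cannot be found in much less than $1/p$ trials.

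In this paper we assume nothing on the form of the dependence on the state. We use instead the shape of the conditional tails
\[
S_{k,z}(t)=\PP(V\ge t\mid Z_k=z)
\]
as functions of the \emph{threshold} $t$. Our algorithm never looks inside a state. Under a one-step condition, which expresses that the optimal potentials would be efficient if they were known, we prove the following.

\begin{enumerate}
\item Suppose that $p$ is exponentially small in $n$, and let $\Gamma$ be the largest downward jump of the slope of the rate functions $-n^{-1}\log S_{k,z}$. Then $e^{n\Gamma+o(n)}$ calls to the simulator suffice, and the exponent $\Gamma$ cannot be improved (Theorem~\ref{th:corner}). When $\Gamma=0$ this gives logarithmic efficiency with no importance function, in any dimension. A uniform G\"artner--Ellis condition has the same consequence (Corollary~\ref{cor:GE}).

\item Suppose that the conditional tails are log-concave, that is, they have an increasing failure rate. Then the logarithm of the optimal worst-case cost is, up to constant factors, the geometric mean of the logarithms of two costs: that of the Monte Carlo method and that of the IPS method with the optimal potentials (Theorem~\ref{th:mean}).

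\item For nonnegative concave functions of $n$ uniform inputs, the optimal non-intrusive cost lies between $e^{\sqrt n}$ and $e^{C\sqrt{n\log n}}$ (Theorem~\ref{th:cube}). On the same class the Monte Carlo method has exponential cost and intrusive methods have polynomial cost.
\end{enumerate}

We do not know of an earlier published subexponential bound in any of these settings, but several ingredients are classical. The boosting of crude approximations on a tree is due to Sinclair and Jerrum \cite{SJ}, and weights are bootstrapped along an annealing schedule in \cite{JSV}. Condition (S3) below is the Chebyshev condition of \cite{SVV}, where schedules of square-root length appear. Here it is required from every state, and no sampler for the tempered laws is given. Scoring states by auxiliary simulations is the principle of look-ahead and nested methods \cite{Caz,LCL,NLS}. A single level of our recursion is controlled by a one-step ratio and a $\chi^2$ divergence, as in \cite{Gol}. The quadratic term in our weights comes from the Gaussian ensemble of statistical mechanics \cite{CETT}.

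Section~\ref{sec:method} describes the recursive method. Section~\ref{sec:cost} contains the upper and lower bounds. Section~\ref{sec:ex} treats two families of examples, and Section~\ref{sec:disc} discusses the scope of the results.

Throughout, $C$ denotes absolute constants, logarithms are natural, and $\gamma(f)=\int f\,d\gamma$. A \emph{system} is a chain together with its output. A \emph{state} is a pair $(k,z)$, and ``at every state'' means for all $k<n$ and $z\in E_k$. We use Pr\'ekopa's theorem \cite{Pre}: integrating a log-concave function over some of its variables gives a log-concave function of the others.

\section{The recursive IPS method}\label{sec:method}

\subsection{Non-intrusive algorithms}

A \emph{call} to the simulator consists in choosing a state $(k,z)$ with $k<n$, either the initial one or one produced earlier, and receiving a new independent sample from $Q_{k+1}(\cdot|z)$. A state of time $n$ comes with its output. A \emph{non-intrusive algorithm} is any adaptive randomized procedure that accesses the kernels only through calls. Its \emph{cost} is the maximal number of calls that it makes. It may read the states, although ours will not.

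An algorithm \emph{solves} a system if it returns $\hat p$ with $\PP(|\hat p-p|\le p/2)\ge3/4$. This holds for an unbiased estimator with variance at most $p^2/16$. For a class $\mathcal C$ of systems, $T(\mathcal C)$ is the smallest cost of an algorithm that solves all of them.

We say that $w\ge0$ is \emph{$\kappa$-regular} if
\[
g_k[w](z)\le\kappa\,u_k[w](z)^2<\infty\quad\text{at every state.}
\]
This condition has a direct meaning in terms of \eqref{eq:opt}. If $h$ is $\kappa$-regular, the optimal relative variance is at most $n(\kappa-1)$ from every starting state. Conversely, if it is at most $\kappa-1$ from every starting state, then $h$ is $\kappa$-regular, because the terms of \eqref{eq:opt} are nonnegative and we may keep only the first one.

By Minkowski's inequality, nonnegative linear combinations of $\kappa$-regular functions are $\kappa$-regular. If every possible transition has probability at least $1/\kappa$, then every function is $\kappa$-regular.

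\subsection{The IPS algorithm with random potentials}

A \emph{guide} $\F$ is a randomized procedure that takes a state $(l,x)$ and returns a number in $(0,\infty)$. It may call the simulator, and it uses fresh randomness at each evaluation. For a positive function $v$ on $E_n$, the guide is \emph{$(v,\delta)$-accurate} if, at every state,
\begin{equation}\label{eq:acc}
\tfrac12u_l[v](x)\le\F(l,x)\le\tfrac32u_l[v](x)
\end{equation}
with probability at least $1-\delta$.

Table~\ref{tab:ips} gives the particle system associated with a guide. If the guide is a deterministic function $f_l$ and the uniform part of $\pi_l$ is removed, this is the usual IPS method with potentials $f_l(z_l)/f_{l-1}(z_{l-1})$. The uniform part is a defensive mixture \cite{Hes}, which limits the damage caused by a wrong evaluation.

\begin{table}[ht]
\centering
\fbox{\begin{tabular}{l}
\emph{Initialization:} $X_k^i=z$ and $W_k^i=1/N$ for $i=1,\dots,N$.\\[2pt]
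\textbf{for} $l=k,\dots,n-1$ \textbf{do}\\[2pt]
\quad\emph{Evaluation:} $F_l^i=\F(l,X_l^i)$ for $i=1,\dots,N$.\\[2pt]
\quad\emph{Selection:} draw $a_1,\dots,a_N$ independently with law
$\pi_l^i=\dfrac{W_l^iF_l^i}{2\sum_jW_l^jF_l^j}+\dfrac1{2N}$.\\[8pt]
\quad\emph{Propagation:} draw $X_{l+1}^i\sim Q_{l+1}(\cdot|X_l^{a_i})$ and set $W_{l+1}^i=W_l^{a_i}/(N\pi_l^{a_i})$.\\[2pt]
\textbf{return} $\gamma_n$, where $\gamma_l=\sum_iW_l^i\delta_{X_l^i}$.
\end{tabular}}
\caption{The algorithm $\mathrm{IPS}(k,z,\F)$ with $N$ particles.}
\label{tab:ips}
\end{table}

Let $\mathcal F_l$ be the history of the run up to and including the evaluations at time $l$, and put $M_l[w]=\gamma_l(u_l[w])$. Given $v$, let $\tau$ be the first time at which one of the $N$ evaluations violates \eqref{eq:acc}, with $\tau=n$ if there is none. This is a stopping time, and $\PP(\tau<n)\le nN\delta$ if the guide is $(v,\delta)$-accurate.

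\begin{lemma}\label{lem:mart}
For every guide we have $\gamma_n(1)\le2^n$. If $w\ge0$ has finite conditional expectations, then $(M_l[w])_{k\le l\le n}$ is a martingale that starts at $u_k[w](z)$ and ends at $\gamma_n(w)$. On the event $\{l<\tau\}$,
\begin{equation}\label{eq:incr}
\E\big[(M_{l+1}[w]-M_l[w])^2\bigm|\mathcal F_l\big]\le\frac6N\,M_l[v]\;\gamma_l\Big(\frac{g_l[w]}{u_l[v]}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Since $\pi_l^i\ge1/(2N)$, the largest weight at most doubles at each step, which gives the first claim. Given $\mathcal F_l$, the variable $M_{l+1}[w]$ is the average of $N$ independent copies of $Y=W_l^au_{l+1}[w](X')/\pi_l^a$, where $a\sim\pi_l$ and $X'\sim Q_{l+1}(\cdot|X_l^a)$. We have $\E[Y|\mathcal F_l]=M_l[w]$ and
\[
\E[Y^2|\mathcal F_l]=\sum_i\frac{(W_l^i)^2}{\pi_l^i}\,g_l[w](X_l^i)
\le2\Big(\sum_jW_l^jF_l^j\Big)\sum_i\frac{W_l^i\,g_l[w](X_l^i)}{F_l^i}.
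\]
Inserting \eqref{eq:acc} gives \eqref{eq:incr}.
\end{proof}

\subsection{The recursion and its estimator}

Let $\kappa,B\ge1$ and $m\ge1$. A \emph{$(\kappa,B)$-schedule of length $m$} is a sequence $w_0,\dots,w_{m+1}$ of positive functions on $E_n$, with finite conditional expectations, such that $1\le w_0\le2$ and, for $1\le i\le m$:
\begin{itemize}
\item[(S1)] $w_i^2\le w_{i-1}w_{i+1}$;
\item[(S2)] $w_i$ is $\kappa$-regular;
\item[(S3)] $u_k[w_{i-1}]\,u_k[w_{i+1}]\le B\,u_k[w_i]^2$ at every state.
\end{itemize}
Take $N=\lceil3456\,n\kappa B\rceil$ and $\delta=1/(12nN)$. Let $R$ be the smallest odd integer with $e^{-R/8}\le\delta$, and put
\begin{equation}\label{eq:A}
A=1+RnN\le Cn^2\kappa B\log(2n\kappa B).
\end{equation}

We define guides recursively. The guide $\F_0$ is the constant $1$. For $1\le i\le m$,
\begin{quote}
$\F_i(k,z)$ is the median of the values $\gamma_n(w_i)$ given by $R$ independent runs of $\mathrm{IPS}(k,z,\F_{i-1})$.
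\end{quote}
Finally, fix an odd integer $b\ge3$ and let $\F$ be the median of $bR$ independent evaluations of $\F_m$. The \emph{recursive IPS estimator} is $\hat p=\gamma_n(h)$, computed from one run of $\mathrm{IPS}(0,z_0,\F)$.

\begin{theorem}\label{th:rec}
Let $0\le h\le1$. For every system and every choice of positive functions $w_i$, the estimator $\hat p$ is unbiased and costs at most $bA^{m+1}$. If $(w_i)$ is a $(\kappa,B)$-schedule, $h\le\rho w_m$ for a constant $\rho$, and $b\ge n+\log(1/p)$, then
\[
\Var(\hat p)\le\bar p^{\,2},\qquad\text{where }\bar p=\rho\,\E[w_m(Z_n)].
\]
\end{theorem}

\begin{proof}
Unbiasedness follows from Lemma~\ref{lem:mart}. If $c_i$ is the cost of an evaluation of $\F_i$, then $c_0=0$ and $c_i\le RnN(1+c_{i-1})$. Hence $1+c_i\le A^i$, and the total cost is at most $nN(1+bRc_m)\le bA^{m+1}$.

Next we show by induction that $\F_i$ is $(w_i,\delta)$-accurate. Errors do not accumulate along the recursion, because an imperfect guide changes the variance of a run but not its mean. The case $i=0$ follows from $1\le w_0\le2$.

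Let $i\ge1$. Consider one run of $\mathrm{IPS}(k,z,\F_{i-1})$, take $v=w_{i-1}$, and write $U_j=u_k[w_j](z)$. Let $\sigma$ be the minimum of $\tau$ and of the first time at which $M_l[w_{i-1}]>12U_{i-1}$. The induction hypothesis and Doob's maximal inequality give
\[
\PP(\sigma<n)\le nN\delta+\tfrac1{12}=\tfrac16 .
\]
By (S2), (S1) and the Cauchy--Schwarz inequality,
\[
g_l[w_i]\le\kappa\,u_l[w_i]^2\le\kappa\,u_l[w_{i-1}]\,u_l[w_{i+1}].
\]
On $\{l<\sigma\}$, the right side of \eqref{eq:incr} for $w=w_i$ is therefore at most $72\kappa U_{i-1}M_l[w_{i+1}]/N$. We take expectations, sum over $l$ and use (S3):
\[
\E\big[(M_\sigma[w_i]-U_i)^2\big]\le\frac{72n\kappa}N\,U_{i-1}U_{i+1}\le\frac{U_i^2}{48}.
\]
By Chebyshev's inequality, $\PP(|\gamma_n(w_i)-U_i|>U_i/2)\le\frac16+\frac1{12}=\frac14$. By Hoeffding's inequality, the median of $R$ runs violates \eqref{eq:acc} with probability at most $e^{-R/8}\le\delta$. This completes the induction. In the same way, $\F$ is $(w_m,\delta^b)$-accurate.

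It remains to study the final run. Take $v=w_m$ and $c=6\kappa/N$, so that $nc\le1/576$. We have $g_l[h]/\rho^2\le g_l[w_m]\le\kappa u_l[w_m]^2$. By \eqref{eq:incr}, on $\{l<\tau\}$, the increments of $M[w_m]$ and of $M[h]/\rho$ both have conditional variance at most $cM_l[w_m]^2$. The first bound gives $\rho^2\E\big[M_{l\wedge\tau}[w_m]^2\big]\le(1+c)^l\bar p^{\,2}$, and the second then gives
\[
\E\big[(M_\tau[h]-p)^2\big]\le\big((1+c)^n-1\big)\bar p^{\,2}\le\bar p^{\,2}/2 .
\]
On $\{\tau=n\}$ we have $\hat p=M_\tau[h]$. On $\{\tau<n\}$ we use $|\hat p-p|\le2^n$, so this event contributes at most $4^nnN\delta^b=4^n\delta^{b-1}/12$ to the variance. Since $\delta<e^{-10}$, we have $\delta^{b-1}\le e^{-5b}\le4^{-n}p^2$. As $p\le\bar p$, the theorem follows.
\end{proof}

\section{The cost of unknown potential functions}\label{sec:cost}

\subsection{A general upper bound}

A \emph{ladder} is a sequence of functions $1=h_0\ge h_1\ge\dots\ge h_J\ge h$. The basic example is $h_j=\ind{V\ge j/J}$, for an output $V\ge0$. Its levels are only observed at the final time, so they cannot be used for ordinary splitting. Put $p_j=\E[h_j(Z_n)]$, and suppose that $\kappa\ge1$ and $D,\Lambda\ge0$ satisfy:
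\begin{itemize}
\item[(L1)] each $h_j$ is $\kappa$-regular;
\item[(L2)] $u_k[h_{j-1}]\,u_k[h_{j+1}]\le e^D\,u_k[h_j]^2$ at every state, for $1\le j<J$;
\item[(L3)] $p_{j-1}\le e^\Lambda p_j$ for $1\le j\le J$.
\end{itemize}
The number $D$ measures how far the conditional tails are from being log-concave along the ladder.

\begin{theorem}\label{th:ladder}
Assume (L1)--(L3). Let $s\ge1$, let $b\ge\max(3,n+\log(1/p))$ be odd, and take
\begin{equation}\label{eq:w}
w_i=\sum_{j=0}^Jh_j\exp\Big(isj-(D+s)\frac{j(j+1)}2\Big),\qquad
m=\Big\lceil\frac{\Lambda+J(D+s)}s\Big\rceil,\qquad B=(J+1)^2e^s .
\end{equation}
Then the recursive IPS estimator satisfies $\Var(\hat p)\le(J+1)^2p_J^2$, and its cost is at most
\begin{equation}\label{eq:cost}
b\exp\Big[\Big(1+\frac{C\log(2n\kappa Js)}s\Big)\big(\Lambda+JD+(J+2)s\big)\Big].
\end{equation}
\end{theorem}

The Monte Carlo cost can be as large as $e^{J\Lambda}$, whereas $\Lambda$ is not multiplied by $J$ in \eqref{eq:cost}. This is the gain of ideal multilevel splitting, obtained here without a reaction coordinate.

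\begin{proof}
We check that \eqref{eq:w} is a schedule. We have $1\le w_0\le\sum_{j\ge0}e^{-j}<2$. Condition (S1) is the Cauchy--Schwarz inequality for the sum over $j$, and (S2) follows from (L1).

To prove (S3), fix a state and put $S_j=u_k[h_j](z)$. This sequence is nonincreasing and $S_0=1$. For the indices $j\ge1$ with $S_j>0$, define
\[
\beta_j=(D+s)j+\log(S_{j-1}/S_j).
\]
By (L2), $\beta_{j+1}-\beta_j\ge s$. The nonzero terms of the sum $u_k[w_i](z)$ are the numbers $\exp\big(\sum_{1\le l\le j}(is-\beta_l)\big)$. Since the $\beta_l$ increase, the largest term is $e^{\phi(is)}$, where $\phi(x)=\sum_l(x-\beta_l)_+$. Thus
\[
e^{\phi(is)}\le u_k[w_i](z)\le(J+1)e^{\phi(is)} .
\]
Moreover
\[
\phi(x+s)-2\phi(x)+\phi(x-s)=\sum_l(s-|x-\beta_l|)_+\le s .
\]
Indeed, at most two of the $\beta_l$ are at distance less than $s$ from $x$, and if there are two, their distances to $x$ add up to at least $s$. These two displays give (S3) with $B=(J+1)^2e^s$.

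At the initial state, (L3) gives $\beta_j\le J(D+s)+\Lambda\le ms$ for all $j$. The largest term of $\E[w_m(Z_n)]$ is therefore the last one. Let $1/\rho$ be the coefficient of $h_J$ in $w_m$. Then $h\le\rho w_m$ and $\bar p\le(J+1)p_J$, so Theorem~\ref{th:rec} gives the variance bound. Finally, \eqref{eq:A} gives $\log A\le s+C\log(2n\kappa Js)$, and $(m+1)s\le\Lambda+JD+(J+2)s$. This proves \eqref{eq:cost}.
\end{proof}

\subsection{Two lemmas for the lower bounds}

Our hard examples are described by independent \emph{inputs} $\xi_1,\dots,\xi_n$, one for each step, and by an output that is a function of them. The input $\xi_k$ has the law of $\varphi_k(U)$, with $U$ uniform on $[0,1)$. A \emph{realization} is a system in which $\xi_1,\dots,\xi_k$ are functions of $Z_k$ and, from every state, the remaining inputs have their nominal joint law. For a function $w$ of the output, $u_k[w]$ and $g_k[w]$ depend only on the inputs already drawn. Our hypotheses therefore do not depend on the realization.

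An algorithm is \emph{blind} if it reads nothing but the outputs. The first lemma shows that reading the states does not help in the worst case.

\begin{lemma}\label{lem:blind}
Let $V,V'$ be two outputs of the same inputs, such that $\PP(V\ge1)$ and $\PP(V'\ge1)$ differ by a factor larger than $3$. Suppose that every blind algorithm of cost $T$, run with the output $V$, produces a trajectory on which $V\ne V'$ with probability at most $\alpha$. If some algorithm of cost $T$ solves all the realizations of $V$ and of $V'$, then $\alpha\ge1/2$.
\end{lemma}

\begin{proof}
Fix an integer $M$ and a table $\vartheta$ of numbers in $[0,1)$, indexed by the words of length at most $n$ on $\{1,\dots,M\}$. At step $k$, draw $(Y_k,U_k)$ uniformly in $\{1,\dots,M\}\times[0,1)$ and put
\[
\xi_k=\varphi_k\big((U_k+\vartheta(Y_1,\dots,Y_k))\bmod1\big).
\]
The state is the list of the pairs drawn so far, to which the output is appended at time $n$. For every table this is a realization.

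Now choose the entries of the table independently and uniformly. As long as the integers $Y$ produced by the calls are all distinct, each call uses a new entry. Its input is then independent of its pair $(Y,U)$ and of the past. A repetition has probability at most $\eta=T^2/M$. A blind algorithm can thus imitate the given one, up to an event of probability $\eta$, by inventing the pairs itself. It has relative error at most $1/2$ with probability at least $3/4-\eta$, for each of the two outputs.

Run it on $V$ and on $V'$ with the same randomness. The two results coincide with probability at least $1-\alpha$, and no number has relative error at most $1/2$ for both probabilities. Hence $\alpha\ge1/2-2\eta$. We conclude by letting $M\to\infty$.
\end{proof}

The second lemma is a version of the familiar combination lock. The locks are tested in the reverse of the order in which they are drawn, and this makes restarts useless.

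\begin{lemma}\label{lem:lock}
Suppose that the inputs consist of independent variables, among which $r$ ``locks'' $\omega_r,\dots,\omega_1$ are drawn in this order. Each lock is open with probability $q$ and closed otherwise. Suppose that, when $i$ is the smallest index of a closed lock, the output does not depend on $\omega_{i+1},\dots,\omega_r$. Then a blind algorithm of cost $T$ completes a trajectory with all its locks open with probability at most $Tq^r$.
\end{lemma}

\begin{proof}
Disclose all the variables other than the locks. Whenever a trajectory is completed, inspect and disclose its locks in the order $\omega_1,\omega_2,\dots$, up to the first closed one. Call it a success if none is closed. Until the first success, this information determines the outputs.

Consider a new trajectory, and suppose that there has been no success. If one of its locks $\omega_i$ has been inspected before, that inspection stopped at a closed lock $\omega_{i'}$ with $i'\ge i$. This lock was drawn no later than $\omega_i$, so it also belongs to the new trajectory, which fails. Otherwise the $r$ locks of the new trajectory are independent of everything disclosed so far, and it succeeds with probability $q^r$. A union bound concludes the proof.
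\end{proof}

\subsection{Log-concave tails}

Let $p=\PP(V\ge1)$. We denote by $\mathcal C(H,K)$ the class of systems with $n\le K$ steps and $V\ge0$ that satisfy:
\begin{itemize}
\item[(C1)] $t\mapsto S_{k,z}(t)$ is log-concave at every state;
\item[(C2)] $\PP(V\ge t-d)\le e^{Hd}\,\PP(V\ge t)$ for $t\le1$ and $d\ge0$;
\item[(C3)] $g_k[\ind{V\ge t}](z)\le K\,S_{k,z}(t-H^{-1}\log K)^2$ at every state, for $t\le1$.
\end{itemize}
Condition (C2) says that the failure rate of $V$ is at most $H$ below the threshold. It implies $p\ge e^{-H}$, and under (C1) it holds as soon as $\PP(V\ge2)\ge e^{-H}$. For tails of Weibull type, one can take $H$ of order $\log(1/p)$. Condition (C3) is a weak form of regularity. It holds, for instance, if changing one input changes the output by at most $H^{-1}\log K$.

\begin{theorem}\label{th:mean}
If $K\ge\max(100,3H)$ and $H\ge2\log K$, then
\[
\tfrac12\exp\Big(\tfrac1{12}\sqrt{H\log K}\Big)\le T\big(\mathcal C(H,K)\big)\le\exp\Big(C\sqrt{H\log K}\Big).
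\]
More precisely, for $0<\varepsilon\le1$, an average of recursive IPS estimators is unbiased, has variance at most $\varepsilon^2p^2$ on the whole class, and costs at most $\varepsilon^{-2}\exp(C\sqrt{H\log K})$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} We smooth the indicators by setting
\[
h^t=\min\big(1,e^{2H(V-t)}\big)=\int_0^\infty\ind{V\ge t-y}\,2He^{-2Hy}\,dy ,
\]
and we use the ladder $h_j=h^{j/J}$. Since $V\ge0$, we have $h_0=1$.

The function $t\mapsto u_k[h^t](z)$ is the convolution of $S_{k,z}$ with an exponential density. It is log-concave by Pr\'ekopa's theorem, so (L2) holds with $D=0$. Integrating (C2) gives (L3) with $\Lambda=H/J$, and also
\[
p_J\le p\int_0^\infty2He^{-Hy}\,dy=2p .
\]
Let $d=H^{-1}\log K$. By Minkowski's integral inequality, (C3), and the bound $h^{t-d}\le e^{2Hd}h^t$, we have for $t\le1$
\[
g_k[h^t]^{1/2}\le K^{1/2}\,u_k[h^{t-d}]\le K^{5/2}\,u_k[h^t].
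\]
Hence (L1) holds with $\kappa=K^5$.

Apply Theorem~\ref{th:ladder} with $s=\log K$, $J=\lceil\sqrt{H/\log K}\rceil$ and $b$ of order $K$. The logarithm of the cost is at most $C(H/J+J\log K)$, which is of order $\sqrt{H\log K}$. The variance is at most $4(J+1)^2p^2$. It remains to average $\lceil4(J+1)^2/\varepsilon^2\rceil$ independent copies.

\emph{Lower bound.} Put $x=\sqrt{H/(2\log K)}\ge1$, $r=\lfloor x\rfloor$ and $t_i=i/(r+1)$. For $1\le i\le r+1$, let $\omega_i$ have failure rate $H(t_i-t)$ at $t\in[t_{i-1},t_i)$, and zero elsewhere. It takes its values in $[t_{i-1},t_i)\cup\{\infty\}$. We call it open when it is infinite, which has probability
\[
q=\exp\Big(-\frac H{2(r+1)^2}\Big).
\]
Since $x\le r+1\le2x$, we have $K^{1/4}\le1/q\le K$. Let $\ell=\lceil H\rceil$, and let $\zeta_1,\dots,\zeta_\ell$ have failure rate $Ht/\ell$ at $t\ge0$. The independent inputs are drawn in the order
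\[
\omega_{r+1},\ \omega_r,\ \dots,\ \omega_1,\ \zeta_1,\ \dots,\ \zeta_\ell ,
\]
so that $n=r+1+\ell\le3H\le K$. Let $V$ be the minimum of all the inputs, and $V'$ the minimum of all of them but $\omega_{r+1}$.

Both systems belong to $\mathcal C(H,K)$. Indeed, a conditional tail is the product of an indicator $\ind{t\le t_*}$ and of the tails of the relevant inputs still to be drawn. If these are $\omega_i,\dots,\omega_1$ and all the $\zeta$'s, their total failure rate equals $Ht_j$ on $[t_{j-1},t_j)$ for $j\le i$, and $Ht$ for $t\ge t_i$. If only some $\zeta$'s remain, it is linear. In both cases it is nondecreasing, and it is at most $H$ on $[0,1]$. This gives (C1) and (C2). For $t\le1$, one step multiplies the conditional tail by at most $\max(1/q,e^{1/2})\le K$. So the indicators are $K$-regular, which gives (C3).

We have $\PP(V'\ge1)=\PP(V\ge1)/q$, and $1/q\ge100^{1/4}>3$. If $i\le r$ is the smallest index of a closed lock, then $V=V'=\min(\omega_i,\zeta_1,\dots,\zeta_\ell)$, because $\omega_{i'}\ge t_i>\omega_i$ for $i'>i$. We apply Lemma~\ref{lem:lock} to $\omega_r,\dots,\omega_1$, and then Lemma~\ref{lem:blind}. An algorithm that solves the class must have a cost $T$ with $Tq^r\ge1/2$. As $r\ge x/2$, this gives $2T\ge K^{x/8}\ge\exp(\sqrt{H\log K}/12)$.
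\end{proof}

The proof also identifies the two costs between which the theorem interpolates. In the hard systems $H/2\le\log(1/p)\le H$, so the worst-case Monte Carlo cost is $e^{\Theta(H)}$. If the functions $u_k[h^1]$ are supplied as a guide, the last part of the proof of Theorem~\ref{th:rec} solves every system of the class with $O(n^2K^5)$ calls. On the other hand, for the output $V$, the first term of \eqref{eq:opt} is at least $(K^{1/4}-1)p^2$. With the optimal potentials, the product of the cost and the relative asymptotic variance is therefore $K^{\Theta(1)}$ in the worst case.

\subsection{The large deviation regime}

We now drop log-concavity. Consider a sequence of systems indexed by the number of steps $n$, with $V\ge0$ and $p=\PP(V\ge1)$. The state spaces may change arbitrarily with $n$. We assume:
\begin{itemize}
\item[(D1)] $-n^{-1}\log\PP(V\ge t)$ converges on $[0,1]$ to a finite continuous function $I(t)$;
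\item[(D2)] the functions $\ind{V\ge t}$, $0\le t\le1$, are $\kappa_n$-regular, with $\log\kappa_n=o(n)$.
\end{itemize}
Let $D_n(J)\in[0,\infty]$ be the smallest $D$ for which the ladder $h_j=\ind{V\ge j/J}$ satisfies (L2), and define
\[
\Gamma=\liminf_{J\to\infty}\ \limsup_{n\to\infty}\ \frac JnD_n(J).
\]
The quantity $JD_n(J)/n$ is the largest drop of slope between two consecutive chords of width $1/J$, among all the conditional rate functions $I_{k,z}=-n^{-1}\log S_{k,z}$. Thus $\Gamma$ is the size of their largest concave corner.

Smooth departures from convexity do not contribute to $\Gamma$. Indeed, suppose that each $I_{k,z}$ is, up to a uniform error $o(1)$, the sum of a convex function and of a function whose derivative has a fixed modulus of continuity $\varpi$. Then $\limsup_nJD_n(J)/n\le\varpi(1/J)$, so $\Gamma=0$.

\begin{theorem}\label{th:corner}
\emph{(i)} Assume (D1) and (D2), and let $\eta>0$. For $n$ large, an average of recursive IPS estimators is unbiased, has variance at most $p^2/16$, and costs at most $e^{n(\Gamma+\eta)}$. In particular, if $\Gamma=0$, the method can be tuned to be logarithmically efficient: the product of its cost and of $\E[\hat p^2]/p^2$ is $e^{o(n)}$.

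\emph{(ii)} Let $\Gamma_0,c>0$. For every sequence of non-intrusive algorithms with cost $o(e^{n\Gamma_0})$, there is a sequence of systems that satisfies (D1) and (D2), with $\Gamma\le\Gamma_0$ and $I(t)=(\Gamma_0+c)t$, and that these algorithms do not solve for any large $n$.
\end{theorem}

\begin{proof}
(i) We may assume that $\Gamma$ is finite. Let $\Lambda_n(J)$ be the smallest $\Lambda$ in (L3). By (D1), $\Lambda_n(J)/n$ converges to $\max_j\{I(j/J)-I((j-1)/J)\}$, which tends to $0$ as $J\to\infty$. We can thus fix $J$ such that
\[
\limsup_{n\to\infty}\frac{\Lambda_n(J)+JD_n(J)}n<\Gamma+\eta .
\]
Take $s=\sqrt{n\log(2n\kappa_n)}$. By (D2), $s=o(n)$ and $\log(2n\kappa_nJs)=o(s)$. We can take $b=O(n)$. Then \eqref{eq:cost} is at most $e^{n(\Gamma+\eta')}$ for some $\eta'<\eta$ and all large $n$. Since $p_J=p$, it suffices to average $16(J+1)^2$ copies. The last assertion follows by letting $\eta$ tend to zero slowly with $n$.

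(ii) Let $q=e^{-\Gamma_0}$ and fix an integer $d$ with $q^d<1/3$. At step $k$, draw a bit equal to $1$ with probability $q$, and an independent exponential variable $\zeta_k$ of rate $c$. Let $Y$ be the length of the final run of ones, and put $V=\min(Y/n,\zeta_1,\dots,\zeta_n)$. Define $V'$ in the same way, after replacing the first $d$ bits by ones.

For both outputs, the conditional tails on $[0,1]$ have the form
\[
q^{\min(\lceil nt\rceil,\,r_k)}\,e^{-c(n-k)t}\,\ind{t\le t_*},
\]
where $r_k$ is the number of relevant bits still to be drawn, and $t_*$ depends on the state and does not increase along a trajectory. This gives (D1) with the stated function $I$, (D2) with $\kappa_n=e^c/q$, and $D_n(J)\le\Gamma_0\lceil n/J\rceil$. Hence $\Gamma\le\Gamma_0$.

The two probabilities differ by the factor $q^{-d}>3$. The last $n-d$ bits, numbered from the end, are locks in the sense of Lemma~\ref{lem:lock}, and $V=V'$ unless they are all open. By Lemma~\ref{lem:blind}, an algorithm of cost less than $\frac12q^{-(n-d)}$ fails on some realization.
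\end{proof}

In part (ii) the unconditional rate function $I$ is linear. A hypothesis on the law of the output from the initial state alone would therefore not be enough.

\section{Illustrations}\label{sec:ex}

\subsection{First example: concave outputs}

Let $\mathcal V_n$ be the class of all realizations of the following systems. The inputs are uniform on $[0,1]$, and $V:[0,1]^n\to[0,\infty)$ is a concave function that takes a value at least $2$. We estimate $p=\PP(V\ge1)$, which can be as small as $2^{-n}$. The capacity of a network with random edge capacities, the length of a shortest path and the lifetime of a series system are outputs of this kind. Here all our hypotheses follow from concavity.

\begin{theorem}\label{th:cube}
For $n$ large, $e^{\sqrt n}\le T(\mathcal V_n)\le e^{C\sqrt{n\log n}}$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} By Theorem~\ref{th:mean}, it suffices to show that $\mathcal V_n\subset\mathcal C(n,3n)$. We identify a state with the inputs drawn so far. By Pr\'ekopa's theorem, $S_{k,z}(t)$ is jointly log-concave in $(z,t)$, which gives (C1).

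Let $V(x^*)\ge2$, $t\le1$, $d\ge0$ and $\lambda=d/(2-t+d)$. By concavity, the set $\{V\ge t\}$ contains $(1-\lambda)\{V\ge t-d\}+\lambda x^*$. Comparing volumes and using $(1-\lambda)^{-1}\le1+d\le e^d$, we get (C2) with $H=n$.

Finally let $0<t\le1$ and $\xi,\xi'\in[0,1]$, and put $y=(1-\frac1n)\xi+\frac1n\xi'$. Since $S_{k+1,(z,\xi')}(0)=1$, joint log-concavity gives
\[
S_{k+1,(z,y)}\big(t-\tfrac1n\big)\ge S_{k+1,(z,y)}\big((1-\tfrac1n)t\big)\ge S_{k+1,(z,\xi)}(t).
\]
As $\xi'$ varies, $y$ covers an interval of length $1/n$. Hence $S_{k+1,(z,\xi)}(t)\le nS_{k,z}(t-1/n)$ for all $\xi$, and $g_k[\ind{V\ge t}](z)\le nS_{k,z}(t-1/n)^2$. This gives (C3), which is trivial for $t\le0$.

\emph{Lower bound.} We use a series system. Let $V=4\min_k\xi_k$ and $V'=\min\big(V,\frac12(V+1-\frac4n)\big)$. Both outputs define systems of $\mathcal V_n$, and
\[
\PP(V\ge1)=(3/4)^n,\qquad\PP(V'\ge1)=(3/4-1/n)^n<\tfrac13(3/4)^n .
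\]
The variables $\omega_k=-\log(1-\xi_k)$ are standard exponential, and $V=V'$ unless $\min_k\omega_k\ge t$, where $t=-\log(3/4+1/n)$. Call such a trajectory a success. Define
\[
P_j(x)=\sum_{i=0}^j\binom ji\frac{x^i}{i!},\qquad\Delta_j=P_j-P_{j-1}.
\]
For $j\ge1$ and $x\ge0$ we have $\Delta_j\ge0$, $\Delta_j(0)=0$ and $\Delta_j'=P_{j-1}$. We claim that a blind algorithm of cost $T$ finds a success with probability at most $T/P_n(t)$.

The calls form a rooted tree, whose edges carry independent exponential values. An edge created at step $k$ has \emph{height} $n-k+1$. We disclose more information than the outputs. At any moment an edge is either \emph{exposed}, and its value is known, or \emph{pending}, and its value is only known to exceed a \emph{mark}. All the descendants of an exposed edge are exposed. Any other new edge is pending, with mark $0$.

When a trajectory is completed and its $n$ edges are pending, we scan it. A level $x$ increases from $0$, and the mark of each of these edges is replaced by its maximum with $x$. If $x$ reaches the value of one of the edges, that edge and its descendants are exposed and the scan ends. If $x$ reaches $t$, there is a success and we stop the algorithm.

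Two properties are preserved by this procedure. First, the marks do not increase as one moves away from the root. Second, if a path contains exposed edges, the marks above the highest of them are at least its value. By the second property, the output of such a path is determined by its exposed edges. The disclosed information therefore determines all the outputs before the first success. Given this information, the pending values are independent, and each one is its mark plus a standard exponential variable.

Let $\Phi$ be the sum of $\Delta_{\mathrm{height}}(\mathrm{mark})$ over the pending edges, plus $1$ if a scan is in progress or has succeeded. New edges do not change $\Phi$, and the start of a scan increases it by $1$. During a scan at level $x$, the first property shows that the marks being raised are those of heights $1,\dots,j$, for some $j$. Then $\Phi$ grows at speed $\sum_{i\le j}P_{i-1}(x)$. Each of these $j$ edges is hit at rate $1$, and a hit at height $i$ lowers $\Phi$ by at least
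\[
1+\Delta_1(x)+\dots+\Delta_i(x)=P_i(x)\ge P_{i-1}(x).
\]
So $\Phi$ is a supermartingale during each scan, and its final expectation is at most $T$. Since $\Phi\ge0$, and $\Phi\ge P_n(t)$ in case of success, the claim follows.

Lemma~\ref{lem:blind} now gives $T(\mathcal V_n)\ge P_n(t)/2$. Keeping the term $i=\lfloor\sqrt{nt}\rfloor$ and using Stirling's formula, we get
\[
P_n(t)\ge\frac{((n-i)t)^i}{(i!)^2}=\exp\big(2\sqrt{nt}-O(\log n)\big).
\]
This concludes the proof, because $2\sqrt{\log(4/3)}>1$.
\end{proof}

Sums similar to $P_n$ occur in the analysis of randomized linear programming \cite{MSW}.

An algorithm that may choose the inputs needs only polynomially many evaluations of $V$. It can find a point $x$ with $V(x)\ge3/2$ by convex optimization \cite{GLS}. The convex set $\{V\ge1\}$ then contains the cube $\frac23x+\frac13[0,1]^n$, and its volume can be estimated in polynomial time \cite{DFK}. Theorem~\ref{th:cube} is thus a superpolynomial separation between intrusive and non-intrusive simulation.

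\subsection{Second example: the G\"artner--Ellis setting}

For outputs that are not bounded below, one can use exponential weights directly. Consider a sequence of systems for which
\[
\psi_{k,z}(\theta)=\tfrac1n\log\E\big[e^{n\theta V}\bigm|Z_k=z\big]
\]
is finite on $[0,\theta_1]$ at every state. Assume that $\psi_{0,z_0}$ converges to a finite function $\psi$, and that the functions $e^{n\theta V}$, $0\le\theta\le\theta_1$, are $\kappa_n$-regular with $\log\kappa_n=o(n)$. Assume also that
\begin{equation}\label{eq:GE}
\lim_{s\downarrow0}\ \limsup_{n\to\infty}\ \sup_{k,\,z,\ s\le\theta\le\theta_1-s}\frac{\psi_{k,z}(\theta+s)-2\psi_{k,z}(\theta)+\psi_{k,z}(\theta-s)}s=0 .
\end{equation}
This is the differentiability hypothesis of the G\"artner--Ellis theorem, made uniform in the state. In particular the convex function $\psi$ is continuously differentiable on $(0,\theta_1)$.

Under hypotheses of G\"artner--Ellis type, importance sampling from the exponentially tilted law is efficient \cite{SB}, provided that this law can be simulated. The next result needs only the original simulator.

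\begin{corollary}\label{cor:GE}
Let $0<\theta<\theta_1$ and $a=\psi'(\theta)<\psi'(\theta_1-)$. The recursive IPS method can be tuned to be logarithmically efficient for $p=\PP(V\ge a)$.
\end{corollary}

\begin{proof}
Take $w_i=e^{in\theta V/m}$ and $\rho=e^{-n\theta a}$, so that $\bar p=e^{n(\psi(\theta)-\theta a)+o(n)}$ is the Chernoff bound.

We recall why this bound is sharp. For small $\eta>0$, choose $\theta'\in(\theta,\theta_1)$ with $\psi'(\theta')=a+\eta$. Under the law tilted by $e^{n\theta'V}$, Chernoff's inequality shows that $V$ tends to $a+\eta$ in probability. Hence
\[
\liminf_{n\to\infty}n^{-1}\log p\ge\psi(\theta')-\theta'(a+\eta)\ge\psi(\theta)-\theta a-\theta_1\eta .
\]
So $\bar p=pe^{o(n)}$, and we can take $b=O(n)$.

Fix $\varepsilon>0$. By \eqref{eq:GE}, for $m$ large and then $n$ large, $(w_i)$ is a $(\kappa_n,B)$-schedule with $\log B=n\varepsilon\theta/m$. By Theorem~\ref{th:rec} and \eqref{eq:A}, the cost is at most $e^{2n\varepsilon\theta+o(n)}$ and the variance is at most $p^2e^{o(n)}$. It remains to let $\varepsilon$ tend to zero slowly.
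\end{proof}

For instance, let the inputs be standard Gaussian vectors of arbitrary dimensions, and let $nV$ be concave and $1$-Lipschitz in each of them. The random walk of \cite{CDGG} is the simplest case. Every tilted conditional law then has a log-concave density with respect to the Gaussian measure. Under such a law, an $L$-Lipschitz function has variance at most $L^2$ \cite{BL}. Since $nV$ is $\sqrt n$-Lipschitz, we get $\psi_{k,z}''\le1$, which implies \eqref{eq:GE}.

Moreover $f=\log u_{k+1}[e^{n\theta V}]$ is a $\theta$-Lipschitz function of the last input drawn. The Gaussian concentration inequality $\E e^{2(f-\E f)}\le e^{2\theta^2}$ and Jensen's inequality give regularity with $\kappa_n=e^{2\theta_1^2}$. With $m=\lceil\sqrt{n/\log n}\rceil$ and $B=e^{n\theta^2/m^2}$, the standard deviation of $\hat p$ is at most the Chernoff bound, for a cost $e^{O(\sqrt{n\log n})}$.

\section{Discussion and conclusion}\label{sec:disc}

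The formula of \cite{CDGG} describes what selection can achieve when the conditional expectations are known. We have described what it can achieve when only their shape in the threshold is known. Three conclusions follow.

First, an importance function is not necessary for logarithmic efficiency. The simulator can supply its own potentials, and the user only has to give a few numerical upper bounds. If these bounds are wrong, the variance guarantee is lost but the estimator remains unbiased.

Second, under (D1) and (D2), the only obstruction on the exponential scale is a concave corner of a conditional rate function. Such a corner typically appears when one failure mechanism overtakes another as the threshold grows. Neither the dimension nor the number of failure modes enters the bounds by itself.

Third, knowing the potentials still has a large value. For log-concave tails it reduces the worst-case cost from $\exp(\Theta(\sqrt{H\log K}))$ to a power of $K$, and no adaptive method can remove this gap without further information.

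These are complexity results. The constants are large, and we do not claim that the recursion is competitive at practical sizes. The hypotheses concern all the states, and they have to be derived from the structure of the model, as in Section~\ref{sec:ex}. The lower bounds are worst-case bounds, proved with states that reveal nothing useful, so they do not apply when good observables are known. Finally, we have not determined the constant in the exponent of Theorem~\ref{th:mean}, nor whether the factor $\sqrt{\log n}$ in Theorem~\ref{th:cube} is necessary.

\end{document}
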